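# A SHORT PROOF OF A RESIDUAL BOUND FOR THE FINITE PRECISION $s$-STEP BICONJUGATE GRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carson and Demmel bounded the updated residual norm of the finite precision $s$-step biconjugate gradient method by $1+K$ times the GMRES residual norm for a perturbed matrix, where $K$ is an amplification factor. Their theorem assumes that the method has not broken down and that the computed residuals are linearly independent. We give a short proof, with the same hypotheses and the same constant, by observing that the matrix whose norm is $K$ acts as a translation on the affine hull of the residuals. Under the same hypotheses, we show that the bound becomes an equality when $1+K$ is replaced by $K$.

## 1. Introduction

The biconjugate gradient method (BICG) is a Krylov subspace method that solves a linear system $Ax=b$ with short recurrences. Its $s$-step form groups the iterations into blocks of $s$ in order to reduce data movement. In either form, rounding errors destroy the biorthogonality on which the exact arithmetic theory rests.

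Tong and Ye [9] found a residual bound for classical BICG that does not need biorthogonality, and Carson and Demmel [2, Theorem 4.4] extended it to $s$-step BICG. The bound states that, if no breakdown has occurred and the updated residuals $r_0,\dots,r_{n+1}$ are linearly independent, then

$$\|r_{n+1}\|\le(1+\|M\|)\min_{\deg\rho\le n+1,\ \rho(0)=1}\|\rho(A+\delta A)r_0\|,$$

where $M$ and $\delta A$ are explicit matrices formed from the computed quantities.

In this work, we obtain the bound from two observations. First, $I-M$ sends every one of $r_0,\dots,r_{n+1}$ to the same vector, $r_{n+1}$. Second, $\rho(A+\delta A)r_0$ is a combination of these residuals with coefficients summing to one. Hence $I-M$ sends it to $r_{n+1}$ as well, and taking norms finishes the proof. The first observation also lets us compute $\|M\|$: under the same hypotheses, it is exactly the ratio of $\|r_{n+1}\|$ to the minimum above.

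## 2. Related work

We summarize the earlier arguments and the ideas we borrow, and then fix notation. None of the results cited here is needed in our proofs.

**2.1. Residual bounds in finite precision.** The proof in [2] follows that of Tong and Ye [9]. It absorbs the rounding errors into a perturbation $\delta A$, and uses three lemmas to reach the identity $r_{n+1}=(I-M)\rho(A+\delta A)r_0$. Most of the work lies in converting polynomials in $A+\delta A$ into polynomials in a tridiagonal matrix and back. The perturbation and the identity are due to these authors; our contribution is the way the identity is proved. Chen [3] has recently given a simplified stability analysis of the symmetric Lanczos algorithm, which is a different problem.

**2.2. Projections and combinations of residuals.** In exact arithmetic, short proofs of bounds of this kind write the residual as a projection of $r_0$; see Hochbruck and Lubich [7]. We compare with that approach in Section 4.1. Eiermann and Ernst [5] relate Galerkin and minimal residuals through angles between subspaces, and Chen and Meurant [4] give a sharp comparison of the full orthogonalization method with GMRES. Xu and Zikatanov [10] removed an additive 1 from the Petrov–Galerkin error bound by using the identity $\|I-P\|=\|P\|$ for nontrivial projectors, which is surveyed by Szyld [8]. Their observation motivates Section 5.

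Two of our ingredients are classical. The columns of a residual recurrence sum to zero (see, e.g., [6]), and combinations of residuals with coefficients summing to one underlie hybrid and smoothing procedures (see, e.g., [1]).

**2.3. $s$-step BICG.** Let $A\in\mathbb R^{N\times N}$. We write $\|\cdot\|$ for the 2-norm, $X^+$ for the pseudoinverse of $X$, $e_i$ for the $i$th coordinate vector, $\mathbf 1$ for the vector of ones, and $\mathbb P_m$ for the real polynomials of degree at most $m$.

Outer loop $k$ of the method [2, Algorithm 1] builds a basis matrix $\underline V_k$, and the inner loop updates coordinate vectors $r'_{k,j}$ that represent the residuals in this basis. We fix an iteration $n=sk+j$, with $0\le j<s$, and set

$$r_{s\ell+m}=\underline V_\ell\, r'_{\ell,m}\quad(0\le m<s,\ s\ell+m\le n),\qquad r_{n+1}=\underline V_k\,r'_{k,j+1}.$$

These are the updated residuals, which in finite precision may differ from $b-Ax_i$. Since $n$ is fixed, we omit the subscripts $k,j$ that the matrices carry in [2].

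The method also produces scalars $\alpha_0,\dots,\alpha_n$ and $\beta_1,\dots,\beta_n$. Throughout, we assume that there is no breakdown, meaning that these scalars are defined and that the $\alpha_i$ and $r_i$ are nonzero. This is needed to state the theorem of [2] at all. Let $R=[r_0,\dots,r_n]$ and $\Lambda=\operatorname{diag}(\alpha_0,\dots,\alpha_n)$. The tridiagonal matrix of the method is

$$T=L\Lambda^{-1}U,\qquad
L=\begin{bmatrix}1&&&\\-1&1&&\\&\ddots&\ddots&\\&&-1&1\end{bmatrix},\qquad
U=\begin{bmatrix}1&-\beta_1&&\\&1&\ddots&\\&&\ddots&-\beta_n\\&&&1\end{bmatrix}.$$

It is nonsingular, with subdiagonal entries $-1/\alpha_{i-1}$ and superdiagonal entries $-\beta_i/\alpha_{i-1}$ for $1\le i\le n$. (The display of $T$ in [2] omits the minus sign in the last superdiagonal entry; the derivation there gives the sign used here.)

## 3. $s$-step BICG in finite precision

From now on the bases, coordinate vectors, and scalars are the computed ones, and $\epsilon$ is the unit roundoff. The theorem of Carson and Demmel takes as its hypothesis the perturbed recurrence [2, (3.22)]

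$$AR=RT-\frac1{\alpha_n}r_{n+1}e_{n+1}^T+\epsilon\Delta. \tag{3.1}$$

They also estimate the size of $\Delta$, but those estimates enter neither the statement of the theorem nor its proof. We allow $\Delta$ to be arbitrary, so our argument covers classical BICG as well.

**3.1. Differences of residuals.** Since $\mathbf 1^TL=e_{n+1}^T$ and $e_{n+1}^TU=e_{n+1}^T$, we have $\mathbf 1^TT=e_{n+1}^T/\alpha_n$. Thus (3.1) says that

$$AR-\epsilon\Delta=CT,\qquad\text{where}\quad C=R-r_{n+1}\mathbf 1^T=[\,r_0-r_{n+1},\ \dots,\ r_n-r_{n+1}\,]. \tag{3.2}$$

We denote the affine hull of the residuals by

$$\mathcal H=\Big\{\sum_{i=0}^{n+1}c_ir_i:\ \sum_{i=0}^{n+1}c_i=1\Big\}=r_0+\operatorname{range}(C).$$

**3.2. Diagonal scaling.** The theorem is stated in terms of the unit vectors $z_i=r_i/\|r_i\|$. Let $D=\operatorname{diag}(\|r_0\|,\dots,\|r_n\|)$ and

$$Z=RD^{-1},\qquad \underline Z=[Z,\ z_{n+1}],\qquad \bar T=DTD^{-1},\qquad \bar\Delta=\Delta D^{-1}.$$

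The scaled recurrence [2, (3.23)] is (3.1) multiplied on the right by $D^{-1}$, so the two are equivalent. The quantities in the bound are

$$W_0^T=[I_{n+1},\ 0]\,\underline Z^+,\qquad M=(AZ-\epsilon\bar\Delta)\bar T^{-1}W_0^T,\qquad K=\|M\|,\qquad \delta A=-\epsilon\bar\Delta Z^+ .$$

We abbreviate $\hat A=A+\delta A$.

## 4. The bound on $\|r_{n+1}\|$ for finite precision $s$-step BICG

We prove the two observations of the introduction in turn. Both lemmas assume that (3.1) holds and that $z_0,\dots,z_{n+1}$ are linearly independent, so that $Z^+Z=I$ and $\underline Z^+\underline Z=I$.

**Lemma 4.1.** *Under these assumptions, $(I-M)h=r_{n+1}$ for every $h\in\mathcal H$.*

*Proof.* By (3.2), $AZ-\epsilon\bar\Delta=CTD^{-1}=CD^{-1}\bar T$, so $M=CD^{-1}W_0^T$. Since $W_0^T[R,\ r_{n+1}]=[D,\ 0]$, we get $M[R,\ r_{n+1}]=[C,\ 0]$. That is, $Mr_i=r_i-r_{n+1}$ for $0\le i\le n+1$. Now take a combination with coefficients summing to one. ∎

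**Lemma 4.2.** *Under the same assumptions, $\rho(\hat A)r_0\in\mathcal H$ for every $\rho\in\mathbb P_{n+1}$ with $\rho(0)=1$.*

*Proof.* Since $Z^+R=D$, we have $\hat AR=AR-\epsilon\Delta$. As $T$ is tridiagonal, (3.1) gives

$$\hat Ar_i\in-\alpha_i^{-1}r_{i+1}+\operatorname{span}\{r_0,\dots,r_i\},\qquad 0\le i\le n. \tag{4.1}$$

So $r_0,\hat Ar_0,\dots,\hat A^nr_0$ lie in $\operatorname{range}(R)$. Because $\hat AR=CT$, their images $\hat Ar_0,\dots,\hat A^{n+1}r_0$ lie in $\operatorname{range}(C)$. Hence $\rho(\hat A)r_0\in r_0+\operatorname{range}(C)$. ∎

Together, the lemmas give the theorem of Carson and Demmel.

**Theorem 4.3** ([2, Theorem 4.4]). *Suppose that (3.1) holds and that $z_0,\dots,z_{n+1}$ are linearly independent. Then the residual $r_{n+1}=\underline V_kr'_{k,j+1}$ satisfies*

$$\|r_{n+1}\|\le(1+K)\min_{\rho\in\mathbb P_{n+1},\ \rho(0)=1}\|\rho(A+\delta A)r_0\|, \tag{4.2}$$

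*with $K=\|(AZ-\epsilon\bar\Delta)\bar T^{-1}W_0^T\|$ and $\delta A=-\epsilon\bar\Delta Z^+$.*

*Proof.* For every such $\rho$, Lemmas 4.1 and 4.2 give $r_{n+1}=(I-M)\rho(\hat A)r_0$, and $\|I-M\|\le1+K$. ∎

**4.1. Comments.** The proof in [2] expands $\rho(\hat A)z_0$ as $Z\rho(\bar T)e_1$ plus a remainder, which is found from a corner entry of $\bar T^{\,n}$. It uses a corner entry of $\bar T^{-1}$ to obtain the Galerkin formula $r_{n+1}=r_0-\|r_0\|\hat AZ\bar T^{-1}e_1$, rewrites that formula in terms of $\rho(\bar T)$, and then eliminates $\rho(\bar T)$ with $W_0$. None of these steps occurs above.

One can also shorten that proof by applying a projection argument in the manner of [7] to $\hat A$. This needs a Krylov space inclusion like that of Lemma 4.2 and three further steps: deriving the Galerkin formula, checking that $W_0^T\hat AZ=\bar T$, and deducing that $I-M$ annihilates $\operatorname{range}(\hat AZ)$ and sends $r_0$ to $r_{n+1}$. Here a single cancellation replaces all three. Once the recurrence is written as (3.2), the tridiagonal matrix drops out of $M$, and the action of $M$ can be read from the columns of $C$.

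No generality is lost by using the column sums of $T$. Suppose only that $T$ is nonsingular and upper Hessenberg with $e_{n+1}^TT^{-1}e_1=\alpha_n$, which is the unscaled form of the normalization in [2, Lemma 4.2]. Replace $\mathbf 1^T$ in (3.2) by $[w_0,\dots,w_n]=e_{n+1}^TT^{-1}/\alpha_n$, so that $w_0=1$, and keep the definition $\mathcal H=r_0+\operatorname{range}(C)$. The computation in Lemma 4.1 now gives $(I-M)r_i=w_ir_{n+1}$, with $w_{n+1}=1$. Hence $(I-M)r_0=r_{n+1}$ and $(I-M)C=0$, so that lemma still holds. The proofs of Lemma 4.2 and Theorem 4.3 use only the inclusion $\hat Ar_i\in\operatorname{span}\{r_0,\dots,r_{i+1}\}$ from (4.1), and this also still holds.

## 5. Extensions: the exact amplification factor

The proof of Theorem 4.3 is complete, but Lemma 4.1 describes $M$ well enough to give its norm exactly. We return to the matrix $T$ of Section 2.3 and write $\tau$ for the minimum in (4.2). It is the residual norm after $n+1$ steps of exact GMRES with matrix $\hat A$ and initial residual $r_0$.

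**Theorem 5.1.** *Suppose that (3.1) holds and that $z_0,\dots,z_{n+1}$ are linearly independent. Then $\tau=\operatorname{dist}(0,\mathcal H)>0$ and*

$$\|r_{n+1}\|=K\tau .$$

*Proof.* By (4.1), for $1\le m\le n+1$ the vector $\hat A^mr_0$ is a nonzero multiple of $r_m$ plus a combination of earlier residuals. These $n+1$ vectors are therefore independent. They lie in $\operatorname{range}(C)$, which has dimension $n+1$, so they span it. Thus the vectors $\rho(\hat A)r_0$ in (4.2) fill all of $\mathcal H$, and $\tau=\|g\|$, where $g$ is the point of $\mathcal H$ nearest the origin. We have $g\perp\operatorname{range}(C)$, and $g\ne0$ because the residuals are independent.

Let $Q$ be the orthogonal projector onto $\operatorname{range}(C)$, and let $d=g-r_{n+1}\in\operatorname{range}(C)$. By Lemma 4.1, $Mg=d$, and $M$ fixes every vector of $\operatorname{range}(C)$, since each is a difference of two points of $\mathcal H$. Also, $M$ vanishes on the orthogonal complement of $\operatorname{range}(\underline Z)=\operatorname{range}(C)\oplus\operatorname{span}\{g\}$, because $\underline Z^+$ does. Hence, using $Qg=0$,

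$$M=Q+\frac{dg^T}{\tau^2},\qquad MM^T=Q+\frac{dd^T}{\tau^2}.$$

Since $Q\neq0$ and $Qd=d$, the largest eigenvalue of $MM^T$ is $1+\|d\|^2/\tau^2$. Finally, $r_{n+1}=g-d$ with $g\perp d$, so

$$K^2\tau^2=\tau^2+\|d\|^2=\|r_{n+1}\|^2.\qquad ∎$$

Under these hypotheses, the right-hand side of (4.2) therefore equals $\|r_{n+1}\|+\tau$. As $r_{n+1}\in\mathcal H$, we have $\tau\le\|r_{n+1}\|$, so the bound overestimates the residual norm by a factor of at most two. Moreover, $K=\|r_{n+1}\|/\operatorname{dist}(0,\mathcal H)$ depends on $A$, the $s$-step bases, and the rounding errors only through the computed residuals. This is an a posteriori formula: bounding $K$ in advance is the same problem as bounding the ratio of the BICG residual norm to the GMRES residual norm for $\hat A$.
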